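# Fractional Gap Functions and Descent Algorithms for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Larsson and Patriksson (1994) analyzed a line search method on Auchmuty's gap function, under conditions that make the mapping strictly monotone and tie it to an auxiliary function. We divide Auchmuty's saddle function by a positive convex weight before maximizing. With a suitable weight, such as $1+\|y\|^2$, this gives one fixed gap function for every solvable monotone problem on a closed convex set, bounded or not. For a continuously differentiable mapping, the square of this function is continuously differentiable, and its stationary points are exactly the solutions. For a locally Lipschitz mapping, a derivative-free descent method drives the distance to the solution set to zero. For a Lipschitz mapping and a strongly convex weight, a two-step direction reduces the gap at the optimal order $O(1/k)$.

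We also show that the nonsmooth case of the Larsson–Patriksson theorem fails as stated, and that their algorithm may cycle if the auxiliary function changes between iterations. A primal-dual form of the new gap function, whose directions use a positive semidefinite Jacobian, yields convergence for any equicontinuous sequence of smooth convex auxiliary functions. This requires a bounded solution set, and either a bounded feasible set or uniform strong convexity.

**Key Words:** Monotone Variational Inequalities, Merit Functions, Stationary Points, Descent Algorithms, Fractional Programming

## 1 Introduction

Throughout, $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:X\to\mathbb R^n$ is continuous. We seek $x^*\in X$ with

$$\text{[VIP]}\qquad F(x^*)^{\mathrm T}(x-x^*)\ge 0,\quad\forall\,x\in X,$$

and we assume that the solution set $\Omega$ is nonempty. The mapping $F$ is *monotone* if $[F(x)-F(y)]^{\mathrm T}(x-y)\ge0$ on $X\times X$. It is *strongly monotone* with modulus $m_F>0$ if this product is at least $m_F\|x-y\|^2$.

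A descent method for [VIP] needs a merit function that is smooth, can be evaluated by convex programming, and has no stationary points outside $\Omega$. Larsson and Patriksson (1994), cited below as LP, developed such methods for the gap functions of Auchmuty (1989). Their convergence theorem requires $F$ to dominate the curvature of an auxiliary function, or the variation of that curvature. This excludes merely monotone problems, such as those arising from linear programs and matrix games. Later gap methods reach monotone problems by changing the merit function during the run.

Our purpose is to show that a single merit function suffices. The simplest member of the class we introduce is

$$\Gamma(x)=\sup_{y\in X}\frac{F(x)^{\mathrm T}(x-y)}{1+\|y\|^2}.$$

If $F$ is monotone and continuously differentiable and $x\notin\Omega$, the maximizer $y(x)$ is unique and satisfies

$$\nabla\Gamma(x)^{\mathrm T}(y(x)-x)\le-\Gamma(x).$$

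Moreover, the points $y(x)$ stay in a bounded set, even when $X$ and $\Omega$ are unbounded.

The norm is Euclidean. A Lipschitz constant of a mapping $p$ is written $M_p$, and a modulus of strong convexity of a function $p$ is written $m_p$. We put

$$D_p(w,y)=p(w)-p(y)-\nabla p(y)^{\mathrm T}(w-y),$$

so that $D_p(w,y)\ge\frac{m_p}{2}\|w-y\|^2$. For the data, $C^r$ on $X$ means $C^r$ on a neighbourhood of $X$. Differentiability of $\Gamma$ is understood relative to $X$.

Section 2 recalls the theorem of LP and gives two examples of its limits. Section 3 reviews related work. Section 4 contains the stationary point characterization, the main convergence theorem and the rate of convergence. Section 5 treats iteration-dependent auxiliary functions, which LP left as an open problem, and Section 6 concludes.

## 2 Background and motivation

A *gap function* here is a nonnegative function on $X$ whose zero set is $\Omega$. Let $f$ be convex and $C^1$ on $X$, and write $B=F-\nabla f$. Auchmuty's saddle function and gap function are

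$$\tilde L(x,y)=f(x)-f(y)+B(x)^{\mathrm T}(x-y),\qquad \tilde G(x)=\sup_{y\in X}\tilde L(x,y). \tag{2.1}$$

The function $\tilde L(x,\cdot)$ is concave, vanishes at $x$, and has gradient $-F(x)$ there. Therefore

$$x\in\Omega\iff \tilde L(x,y)\le0,\quad\forall\,y\in X. \tag{2.2}$$

The algorithm of LP minimizes $\tilde G$ on the segment from $x^k$ to a maximizer of $\tilde L(x^k,\cdot)$. For $F\in C^1$ and $f\in C^2$, their Theorem 4.8 asserts convergence in each of three cases.

1. $X$ is bounded, $\nabla B$ is positive definite on $X$, and the maximizer is selected to give descent.
2. $X$ is bounded, $f$ is strictly convex, and $\nabla B$ is positive semidefinite on $X$.
3. $F$ is strongly monotone, $f$ is strongly convex, and $M_{\nabla f}-m_f<m_F$. In addition, $X$ is bounded or $M_{\nabla f}<2m_F$.

The first example shows that no smooth strongly convex $f$ serves all monotone mappings.

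**Example 2.1** Let $X=\mathbb R$ and let $f\in C^2$ be strongly convex. Let $x$ maximize $f''$ on $[0,1]$, and take $y\in[0,1]$ with $y\ne x$. Then $q=[f'(y)-f'(x)]/(y-x)$ is at most $f''(x)$, so

$$F(w)=f'(x)-f'(y)+(f''(x)-q)(w-x)+(w-x)^3$$

is strictly increasing and has a zero. The point $y$ maximizes $\tilde L(x,\cdot)$, and

$$\tilde G'(x)=F(x)+[F'(x)-f''(x)](x-y)=0.$$

Yet $F(x)\neq0$. □

One might give up smoothness and take $f\equiv0$. The line search can then jam, and case 1 above is in fact incorrect as stated.

**Example 2.2** Let $f\equiv0$, $X=[-1,1]^2\times[0,1]$, $x=(u,s)$, and

$$F(x)=(Au,\,s+1),\qquad A=\begin{pmatrix}1&-2\\2&1\end{pmatrix}.$$

The assumptions of case 1 hold, and $\Omega=\{0\}$. The gap function $\tilde G(x)=\|u\|^2+\|Au\|_1+s(s+1)$ is convex.

Suppose $Au=(p,0)$ with $0<p\le\frac12$. The maximizers are the points $(-1,\eta,0)$ with $|\eta|\le1$, and the fixed point selection of LP gives $\eta=1$. Along the search segment,

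$$Au(t)=(p-(3+p)t,\,-t),\qquad s(t)=(1-t)s.$$

At $t^*=p/(3+p)\le\frac17$, the slope of $\|Au(t)\|_1$ jumps from $-2-p$ to $4+p$. At the same point, the slope of $s(t)(s(t)+1)$ lies in $[-3,0]$. The slope of $\|u(t)\|^2$ has absolute value at most $2(t^*/\sqrt5)\,2\sqrt2<1$. Hence the direction is one of descent, and the exact line search returns $t^*$.

The new value of $Au$ is $(0,-t^*)$. The problem is invariant under quarter turns of $u$, so the argument repeats with $t^*\le p/3$ in place of $p$. Starting from $p=\frac12$ and $s=1$, the step lengths sum to at most $\frac14$. Thus $s^k\ge\frac34$ for all $k$. □

## 3 Gap functions for monotone problems

### 3.1 Methods with one merit function

The regularized gap function of Fukushima (1992) is $\tilde G$ with a quadratic $f$. Its descent theory assumes a positive definite Jacobian. The recent variable metric method of Alshahrani (2026) likewise assumes strong monotonicity.

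Under plain monotonicity, stationary points are known to be solutions for several other merit functions, each with a restriction. The primal gap function, obtained for $f\equiv0$, is nonsmooth and is used on compact sets (Marcotte, 1985). The functions of Smith (1983) involve all extreme points of a polytope. The Fischer–Burmeister merit function is specific to complementarity problems (Facchinei and Soares, 1997). The dual gap function and its smoothings are convex, but their evaluation is in general a nonconvex problem (Yamashita and Fukushima, 1997).

We know of no earlier gap function on general closed convex sets that is smooth, is evaluated by convex programming, and has the stationary point property for all smooth monotone mappings.

### 3.2 Methods with a sequence of merit functions

The closest convergence results are those of Zhu and Marcotte (1993), Solodov and Tseng (2000) and Panicucci *et al.* (2009). They treat monotone mappings on bounded sets, and change the parameters of the gap function whenever descent is insufficient; see also Konnov *et al.* (2002). Hough (2026) proves convergence of the Frank–Wolfe iteration for monotone $C^1$ mappings on compact sets, with prescribed vanishing steps rather than descent steps.

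### 3.3 Smoothing and anchoring

We use several known ideas. The passage from a ratio to a parametric convex program is due to Dinkelbach (1967). For a fixed parameter and $f\equiv0$, our subproblem is a perturbed best response, whose dynamics were studied by Hofbauer and Sandholm (2007). Chen and Mazumdar (2024) analyzed a discrete version on compact sets and obtained the rate $k^{-1/2}$, up to logarithms. Reducing a smoothing parameter while preserving an inequality is the principle of the excessive gap technique of Nesterov (2005).

The order $1/k$ is attained in the Euclidean setting by anchored extragradient methods (Yoon and Ryu, 2021; Lee and Kim, 2021; Cai *et al.*, 2024). For $X=\mathbb R^n$, $f\equiv0$ and a Euclidean weight, the step in Section 4.3 is that of Lee and Kim.

What we add is to let the point $x$ determine the smoothing parameter. The parameter then becomes a fixed gap function, with the properties established next.

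## 4 The fractional gap function

Given a weight $h$, we define

$$\text{[FG]}\qquad \Gamma(x)=\sup_{y\in X}\frac{\tilde L(x,y)}{h(y)},\qquad x\in X.$$

The following assumption is in force throughout this section.

**Assumption 4.1**

(a) $f$ and $h$ are convex and $C^1$ on $X$, and $h>0$ on $X$.

(b) $f+h$ is strictly convex on $X$. If $X$ is unbounded, then $(f+h)(y)/\|y\|\to+\infty$ as $\|y\|\to+\infty$ in $X$.

(c) $B=F-\nabla f$ is monotone on $X$.

The choice $f\equiv0$, $h(y)=1+\|y\|^2$ is admissible for every monotone $F$. No condition relates $h$ to $F$. The choice $h\equiv1$ gives $\Gamma=\tilde G$.

### 4.1 The properties of the fractional gap function

For $x\in X$ and $\gamma>0$, consider the convex program

$$\text{[SUB]}\qquad \varphi(x,\gamma)=\max_{y\in X}\,\{\tilde L(x,y)-\gamma h(y)\}.$$

It amounts to minimizing $f(y)+\gamma h(y)+B(x)^{\mathrm T}y$ over $X$. The function $f+\gamma h$ is the sum of $\min\{1,\gamma\}(f+h)$ and a convex function. The objective is therefore strictly convex, and coercive locally uniformly in $(x,\gamma)$. Hence [SUB] has a unique solution $y(x,\gamma)$, and both $y(\cdot,\cdot)$ and $\varphi$ are continuous.

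The optimality condition for $y=y(x,\gamma)$ gives

$$\tilde L(x,w)-\tilde L(x,y)\le\gamma[h(w)-h(y)]-D_{f+\gamma h}(w,y),\quad\forall\,w\in X. \tag{4.1}$$

If $\Gamma(x)\le\gamma$, then $\tilde L(x,y)\le\gamma h(y)$, and so

$$\tilde L(x,w)\le\gamma h(w)-D_{f+\gamma h}(w,y),\quad\forall\,w\in X. \tag{4.2}$$

**Lemma 4.1 (Properties of $\tilde L$)** *For $x,x',v,w\in X$, $x^*\in\Omega$ and $t\in[0,1]$,*

$$\tilde L(x+t(w-x),w)\le(1-t)\tilde L(x,w), \tag{4.3}$$

$$\tilde L(x,x^*)\ge0, \tag{4.4}$$

$$\tilde L(x',w)=\tilde L(x',v)+[\tilde L(x,w)-\tilde L(x,v)]+[B(x')-B(x)]^{\mathrm T}(v-w). \tag{4.5}$$

**Proof** Let $x_t=x+t(w-x)$. Convexity gives $f(x_t)-f(w)\le(1-t)[f(x)-f(w)]$. Monotonicity gives

$$B(x_t)^{\mathrm T}(x_t-w)=(1-t)B(x_t)^{\mathrm T}(x-w)\le(1-t)B(x)^{\mathrm T}(x-w).$$

Adding the two inequalities proves (4.3). The same two properties give

$$\tilde L(x,x^*)\ge[\nabla f(x^*)+B(x^*)]^{\mathrm T}(x-x^*)=F(x^*)^{\mathrm T}(x-x^*)\ge0.$$

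Identity (4.5) follows from (2.1). □

**Theorem 4.1 (Properties of $\Gamma$)**

1. *$\Gamma$ is a finite and continuous gap function.*
2. *For $\gamma>0$, the numbers $\Gamma(x)-\gamma$ and $\varphi(x,\gamma)$ have the same sign. For $x\notin\Omega$, the point $y(x):=y(x,\Gamma(x))$ is the unique solution of [FG].*
3. *For every $\gamma_0>0$, the set $Y_0=\{y(x,\gamma)\mid x\in X,\ 0<\gamma\le\gamma_0,\ \Gamma(x)\le\gamma\}$ is bounded.*
4. *If $\Omega$ is bounded, then all level sets of $\Gamma$ are bounded.*

**Proof** *Parts 1 and 2.* Taking $y=x$ shows that $\Gamma\ge0$, and by (2.2) its zero set is $\Omega$. The ratio in [FG] is at least $1$ only on a compact set of points $y$, so $\Gamma$ is finite.

By definition, $\varphi(x,\gamma)>0$ if and only if $\Gamma(x)>\gamma$. If $\varphi(x,\gamma)=0$, every ratio is at most $\gamma$, with equality exactly at $y(x,\gamma)$. If $\varphi(x,\gamma)<0$, the same holds for some smaller parameter, so $\Gamma(x)<\gamma$. This proves part 2.

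It follows that the sets $\{\Gamma<\gamma\}$ and $\{\Gamma>\gamma\}$ are open in $X$ for every $\gamma>0$. Since $\Gamma\ge0$, it is continuous.

*Part 3.* Fix $x^*\in\Omega$ and let $y=y(x,\gamma)\in Y_0$. By (4.2) and (4.4),

$$\gamma^{-1}D_f(x^*,y)+D_h(x^*,y)\le h(x^*).$$

With $p=f+\gamma_0h$, this implies $D_p(x^*,y)\le\gamma_0h(x^*)$. Suppose $R=\|y-x^*\|\ge1$, and let $w=x^*+(y-x^*)/R\in X$. Using the convexity of $p$ twice,

$$\frac{p(y)-p(x^*)}{R}\le\nabla p(y)^{\mathrm T}(w-x^*)\le p(w)-p(x^*)+D_p(x^*,y).$$

The right side is bounded because $\|w-x^*\|=1$. By Assumption 4.1(b), $R$ is bounded.

*Part 4.* The function

$$g(x)=\sup_{w\in X}\frac{f(x)-f(w)+B(w)^{\mathrm T}(x-w)}{h(w)}$$

is closed and convex on $X$, and $0\le g\le\Gamma$ by monotonicity. If $g(x)=0$, insert $w=x+t(v-x)$ with $v\in X$, divide by $t$, and let $t\downarrow0$. This gives $F(x)^{\mathrm T}(x-v)\le0$, so the zero set of $g$ is $\Omega$.

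A closed convex function with one nonempty bounded level set has only bounded level sets (Rockafellar, 1970, Corollary 8.7.1). The claim now follows from $g\le\Gamma$. □

The next theorem obtains the conclusion of LP's Theorem 4.4, for $\Gamma^2$, without strict monotonicity or boundedness.

**Theorem 4.2 (Differentiability and stationary point characterization of $\Omega$)** *Let $B\in C^1$ on $X$.*

1. *$\Gamma$ is continuously differentiable on $X\setminus\Omega$, with*
$$\nabla\Gamma(x)=\frac{F(x)+\nabla B(x)^{\mathrm T}(x-y(x))}{h(y(x))}. \tag{4.6}$$
*Its square is continuously differentiable on all of $X$.*
2. *For $x\notin\Omega$, we have $\nabla\Gamma(x)^{\mathrm T}(y(x)-x)\le-\Gamma(x)$.*
3. *$x\in\Omega$ if and only if $\nabla(\Gamma^2)(x)^{\mathrm T}(w-x)\ge0$ for all $w\in X$.*

**Proof** For $x,x'\notin\Omega$, put $y=y(x)$ and $y'=y(x')$. Then

$$\frac{\tilde L(x',y)-\tilde L(x,y)}{h(y)}\le\Gamma(x')-\Gamma(x)\le\frac{\tilde L(x',y')-\tilde L(x,y')}{h(y')}.$$

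Since $y'\to y$ as $x'\to x$, the mean value theorem gives (4.6), and this expression is continuous.

Now let $x\in\Omega$. The right inequality still holds for $x'\notin\Omega$, and $y'$ is bounded for $x'$ near $x$ by Theorem 4.1.3. Hence $\Gamma(x')=O(\|x'-x\|)$, and $\nabla\Gamma(x')$ is bounded near $x$. So $\Gamma^2$ has gradient zero at $x$, and its gradient is continuous there.

For part 2, let $d=y-x$. Monotonicity gives $d^{\mathrm T}\nabla B(x)d\ge0$. Thus

$$h(y)\nabla\Gamma(x)^{\mathrm T}d\le F(x)^{\mathrm T}d=-\tilde L(x,y)-D_f(y,x)\le-h(y)\Gamma(x).$$

Part 3 follows from parts 1 and 2. □

**Example 4.1** Let $f\equiv0$ and $h(y)=1+\|y\|^2$. Then $y(x,\gamma)=P_X(-F(x)/(2\gamma))$, where $P_X$ is the projection onto $X$. If $X$ is a cone, the equation $\varphi(x,\gamma)=0$ can be solved explicitly:

$$\Gamma(x)=\tfrac12\Big(F(x)^{\mathrm T}x+\sqrt{(F(x)^{\mathrm T}x)^2+\|P_X(-F(x))\|^2}\,\Big).\qquad\square$$

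### 4.2 A descent algorithm for monotone variational inequalities

In general, $\Gamma(x)$ is the root of a scalar equation whose function values are given by [SUB]. The test $\Gamma(x)\le\gamma$, however, needs only one solution of [SUB]. We therefore allow the algorithm to work with an upper bound on $\Gamma$.

Given $x^k\in X$ and $\gamma_k>0$ with $\Gamma(x^k)\le\gamma_k$, set

$$d^k=y(x^k,\gamma_k)-x^k,\qquad x^{k+1}=x^k+t_kd^k,$$

and use one of the following rules.

**(E)** *Exact line search.* Take $\gamma_k=\Gamma(x^k)$, stopping if this is zero, and let $t_k$ minimize $\Gamma(x^k+td^k)$ over $[0,1]$.

**(A)** *Armijo rule.* Fix any $\alpha,\beta\in(0,1)$. Let $t_k$ be the first number $t$ among $1,\beta,\beta^2,\dots$ with
$$\Gamma(x^k+td^k)\le(1-\alpha t)\gamma_k,$$
and put $\gamma_{k+1}=(1-\alpha t_k)\gamma_k$.

Under rule (A), each trial costs one solution of [SUB], and the accepted trial supplies the next direction. A valid $\gamma_0$ can be found by doubling.

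**Lemma 4.2 (Uniform descent)** *Let $B$ be locally Lipschitz on $X$. Let $K\subseteq X$ be compact, $0<\gamma'\le\gamma''$ and $\alpha\in(0,1)$. Then there is $\bar t\in(0,1]$ such that*

$$\Gamma\big(x+t(y(x,\gamma)-x)\big)\le(1-\alpha t)\gamma$$

*whenever $x\in K$, $\gamma\in[\gamma',\gamma'']$, $\Gamma(x)\le\gamma$ and $t\in[0,\bar t]$.*

**Proof** Write

$$y=y(x,\gamma),\quad d=y-x,\quad x_t=x+td,\quad\gamma_t=(1-\alpha t)\gamma,\quad w=y(x_t,\gamma_t).$$

All the points $x$, $y$ and $x_t$ lie in one compact convex subset of $X$. Let $M$ be a Lipschitz constant of $B$ on it.

Apply (4.5) with $x'=x_t$ and $v=y$. By (4.3), the first term is at most $(1-t)\gamma h(y)$. By (4.1), the second is at most $\gamma[h(w)-h(y)]$. The third is at most $tM\|d\|\,\|w-y\|$. Consequently,

$$\varphi(x_t,\gamma_t)=\tilde L(x_t,w)-\gamma_th(w)\le t\big[\alpha\gamma h(w)-\gamma h(y)+M\|d\|\,\|w-y\|\big].$$

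The solution mapping of [SUB] is uniformly continuous on compact subsets of $X\times(0,+\infty)$. Hence $w\to y$ uniformly as $t\downarrow0$. The bracket then tends uniformly to $-(1-\alpha)\gamma h(y)$, which is negative and bounded away from zero. Theorem 4.1.2 completes the proof. □

We can now state the main result.

**Theorem 4.3 (Global convergence)** *Let Assumption 4.1 hold, and let $B$ be locally Lipschitz on $X$. From any $x^0\in X$, the algorithm with rule (E) or (A) is well defined. Either it stops at a solution, or $\{x^k\}$ is bounded and*

$$\Gamma(x^k)\to0,\qquad \operatorname{dist}(x^k,\Omega)\to0.$$

*Under rule (E), $\Gamma(x^k)$ is strictly decreasing. If [VIP] has a unique solution, then $\{x^k\}$ converges to it.*

*In particular, with $f\equiv0$ and $h(y)=1+\|y\|^2$, these conclusions hold for every solvable problem with a monotone, locally Lipschitz mapping.*

**Proof** Lemma 4.2, applied at the single pair $(x^k,\gamma_k)$, shows that each step is well defined and that $\gamma_{k+1}<\gamma_k$. For rule (E) we use the lemma with $\alpha=\frac12$.

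By Theorem 4.1.3, all the points $y(x^k,\gamma_k)$ belong to the bounded set $Y_0$. The iterates therefore stay in the compact set $K=\operatorname{cl\,conv}(\{x^0\}\cup Y_0)$.

Suppose that $\gamma_k\downarrow\gamma'>0$, and take $\bar t$ from Lemma 4.2 for $K$ and $[\gamma',\gamma_0]$. Rule (E) gives $\gamma_{k+1}\le(1-\bar t/2)\gamma_k$ for all $k$. Rule (A) gives $t_k\ge\beta\bar t$, and so $\gamma_{k+1}\le(1-\alpha\beta\bar t)\gamma_k$ for all $k$. Both contradict $\gamma'>0$.

Thus $\Gamma(x^k)\le\gamma_k\to0$. By continuity of $\Gamma$, every accumulation point of the bounded sequence $\{x^k\}$ lies in $\Omega$. □

**Remark 4.1** Theorem 4.3 covers the problems in all three cases of Section 2.

- Case 2 is the special case $h\equiv1$ with rule (E).
- In case 1, the same $f$ may be kept. Any positive, strictly convex $C^1$ weight then excludes the jamming of Example 2.2.
- In case 3, the strongly convex auxiliary function, shifted to be positive, may be used as $h$, with $f\equiv0$. The subproblem still minimizes that function plus a linear term over $X$. Both inequalities involving $M_{\nabla f}$ disappear, and strong monotonicity is no longer needed.

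### 4.3 A descent algorithm with the optimal rate

The direction used above may be slow.

**Example 4.2** In Example 4.1, let $X=\mathbb R^2$ and $F(x)=Jx$, where $J$ is a quarter turn. Then $\Gamma(x)=\|x\|/2$ and $y(x)=-Jx/\|x\|$. Rule (E) gives $\|x^{k+1}\|^{-2}=\|x^k\|^{-2}+1$, so $\Gamma(x^k)$ decreases like $k^{-1/2}$. □

A better direction is obtained by solving [SUB] once more at the trial point. Let $m_h>0$ and $m_f\ge0$. Given $x\in X$, $\gamma>0$ with $\Gamma(x)\le\gamma$, and $\lambda>0$, put $\sigma=m_f+\gamma m_h$ and $t=\sigma/(\lambda+\sigma)$. Then compute

$$\begin{aligned}
y&=y(x,\gamma), & \tilde x&=x+t(y-x),\\
\hat y&=y(\tilde x,(1-t)\gamma), & x^+&=x+t(\hat y-x).
\end{aligned}\tag{4.7}$$

The trial is accepted if $\Gamma(x^+)\le(1-t)\gamma$. Otherwise $\lambda$ is doubled and the trial is repeated.

After acceptance, $x^+$ is the next iterate and $\lambda$ is kept. The next parameter is any positive number in $[\Gamma(x^+),(1-t)\gamma]$. If we always take $\gamma_k=\Gamma(x^k)$, stopping at zero, this is a strict descent method for $\Gamma$.

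**Theorem 4.4 (Rate of convergence)** *Let Assumption 4.1 hold, let $h$ be strongly convex, and let $B$ be Lipschitz continuous on $X$. Start from any $\lambda_0>0$, and put $\bar\lambda=\max\{\lambda_0,2M_B\}$. Then at most $\log_2(\bar\lambda/\lambda_0)$ trials are rejected in total, and for $k\ge1$,*

$$\Gamma(x^k)\le\min\Big\{\frac{\bar\lambda}{m_hk},\ \gamma_0\Big(1+\frac{m_f}{\bar\lambda}\Big)^{-k}\Big\}. \tag{4.8}$$

*If $\Omega$ is bounded, then also $\operatorname{dist}(x^k,\Omega)\to0$.*

**Proof** We first show that the trial is accepted when $\lambda\ge M_B$. Let $\gamma^+=(1-t)\gamma$ and $w\in X$. By (4.5),

$$\tilde L(x^+,w)=\tilde L(x^+,\hat y)+[\tilde L(\tilde x,w)-\tilde L(\tilde x,\hat y)]+[B(x^+)-B(\tilde x)]^{\mathrm T}(\hat y-w).$$

By (4.3) and (4.2), the first term is at most

$$(1-t)\tilde L(x,\hat y)\le\gamma^+h(\hat y)-\tfrac12(1-t)\sigma\|\hat y-y\|^2.$$

Since $m_f+\gamma^+m_h\ge(1-t)\sigma$, inequality (4.1) bounds the second term by

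$$\gamma^+[h(w)-h(\hat y)]-\tfrac12(1-t)\sigma\|w-\hat y\|^2.$$

Finally, $x^+-\tilde x=t(\hat y-y)$ and $tM_B\le t\lambda=(1-t)\sigma$. So the third term is at most

$$(1-t)\sigma\|\hat y-y\|\,\|w-\hat y\|.$$

The sum of the three bounds is at most $\gamma^+h(w)$. Hence $\Gamma(x^+)\le\gamma^+$, as claimed.

It follows that $\lambda\le\bar\lambda$ throughout, which bounds the number of rejections. Each accepted step satisfies

$$\frac1{\gamma_{k+1}}\ge\frac1{\gamma_k}\Big(1+\frac{m_f+\gamma_km_h}{\bar\lambda}\Big)=\Big(1+\frac{m_f}{\bar\lambda}\Big)\frac1{\gamma_k}+\frac{m_h}{\bar\lambda}.$$

This gives (4.8). The last claim follows from Theorem 4.1.4 and the continuity of $\Gamma$. □

**Remark 4.2** With $\gamma_{k+1}=(1-t_k)\gamma_k$, each trial costs two evaluations of $F$ and two solutions of [SUB]. If $X$ has diameter $D\in(0,+\infty)$, the choice $f\equiv0$, $h(y)=D^2+\|y-x^0\|^2$ gives

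$$\max_{y\in X}F(x^k)^{\mathrm T}(x^k-y)\le\bar\lambda D^2/k.$$

In high dimension, no deterministic first-order method improves on this order, even for bilinear saddle point problems (Ouyang and Xu, 2021).

## 5 Generalization to iteration-dependent auxiliary functions

LP ask whether their descent algorithm still converges when $f$ is replaced by an equicontinuous sequence $\{f_k\}$, with line searches on the corresponding functions $\tilde G_k$. It need not.

**Example 5.1** Let $X=\mathbb R^2$ and $F(x)=Ax$, with $A$ as in Example 2.2. Let $f_k(x)=\frac12x^{\mathrm T}Q_kx$, where $Q_k$ alternates between

$$Q_0=\frac14\begin{pmatrix}1&1\\1&3\end{pmatrix},\qquad Q_1=\frac14\begin{pmatrix}3&-1\\-1&1\end{pmatrix}.$$

Both matrices have eigenvalues $(2\pm\sqrt2)/4$, and $m_F=1$. So each $f_k$ satisfies case 3 of Section 2.

Here $\tilde G_k(x)=\frac12(Ax)^{\mathrm T}Q_k^{-1}Ax$. From $x^0=(1,-2)$, the direction is $(-30,10)$ and the exact step is $\frac1{10}$. Thus $x^1=(-2,-1)$, a quarter turn of $x^0$. This rotation commutes with $A$ and interchanges $Q_0$ and $Q_1$. The iterates therefore cycle with period four. □

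Known remedies restrict the variation of the metrics (Combettes and Vũ, 2014), or add projection or momentum corrections, typically for strongly monotone Lipschitz kernels (Bùi and Combettes, 2020; Giselsson, 2021; Morin *et al.*, 2021). We instead keep a descent method, with a merit function that does not depend on $f_k$.

The construction uses an outer approximation of $X$, as in Taji and Fukushima (1996), and averages normal vectors, as in the bundle methods of Burachik *et al.* (1999). Let $h(w)=1+\|w\|^2$, and let $\Gamma$ be the fractional gap function with this weight and $f\equiv0$. Define the closed convex set

$$Z=\{z=(x,\nu,b)\mid x\in X,\ \nu^{\mathrm T}w\le b\ \ \forall\,w\in X\}.$$

For $z\in Z$, put $r=F(x)+\nu$, $s=F(x)^{\mathrm T}x+b$, and

$$V(z)=\sup_{w\in\mathbb R^n}\frac{s-r^{\mathrm T}w}{h(w)}=\tfrac12\Big(s+\sqrt{s^2+\|r\|^2}\Big). \tag{5.1}$$

Since $s-r^{\mathrm T}w\ge F(x)^{\mathrm T}(x-w)$ on $X$, we have $V(z)\ge\Gamma(x)$. If $x\in\Omega$, then $V$ vanishes at $(x,-F(x),-F(x)^{\mathrm T}x)\in Z$. If $V(z)>0$, the supremum is attained at $\hat w=-r/(2V(z))$.

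Start from $z^0=(x^0,0,0)$. At $z=z^k$, stop if $V(z)=0$. Otherwise compute

$$\begin{aligned}
\hat\nu&=-F(x)-\nabla F(x)^{\mathrm T}(x-\hat w),\\
y&\in\arg\min_{w\in X}\ \{f_k(w)-[\nabla f_k(\hat w)+\hat\nu]^{\mathrm T}w\},\\
\xi&=\hat\nu+\nabla f_k(\hat w)-\nabla f_k(y).
\end{aligned}$$

The vector $\xi$ is normal to $X$ at $y$, so $\bar z^k=(y,\xi,\xi^{\mathrm T}y)\in Z$. Let $z^{k+1}$ minimize $V$ on the segment from $z^k$ to $\bar z^k$. By (5.1), this line search requires no further subproblems.

**Theorem 5.1 (Global convergence under equicontinuity)** *Let $F\in C^1$ on $X$, with $\nabla F$ positive semidefinite on $X$, and let $\Omega$ be bounded. Let the functions $f_k$ be convex and $C^1$ on $\mathbb R^n$, with gradients bounded on each bounded set, uniformly in $k$. Suppose that $X$ is bounded, or that the $f_k$ are strongly convex with a common modulus. Then the algorithm either stops with $x^k\in\Omega$, or $V(z^k)$ decreases to zero and $\operatorname{dist}(x^k,\Omega)\to0$.*

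The condition on the gradients holds whenever $\{f_k(w)\}$ is bounded for each $w$ (Rockafellar, 1970, Theorem 10.6).

**Proof** Where $V>0$, it is continuously differentiable. Its gradient is that of $(s-r^{\mathrm T}\hat w)/h(\hat w)$, with $\hat w$ held fixed. Therefore

$$\begin{aligned}
h(\hat w)\nabla V(z)^{\mathrm T}(\bar z^k-z)
&=-\hat\nu^{\mathrm T}(y-x)-(\xi-\nu)^{\mathrm T}\hat w+\xi^{\mathrm T}y-b\\
&=(\xi-\hat\nu)^{\mathrm T}(y-\hat w)-(x-\hat w)^{\mathrm T}\nabla F(x)(x-\hat w)-(s-r^{\mathrm T}\hat w).
\end{aligned}$$

The first term of the last line is nonpositive because $\nabla f_k$ is monotone. The second is nonpositive by assumption, and the third equals $-h(\hat w)V(z)$. Hence

$$\nabla V(z^k)^{\mathrm T}(\bar z^k-z^k)\le-V(z^k). \tag{5.2}$$

Put $V_0=V(z^0)$. Since $\Gamma(x^k)\le V(z^k)\le V_0$, the sequence $\{x^k\}$ is bounded by Theorem 4.1.4. At each iterate, $V\le V_0$ and $b\ge\nu^{\mathrm T}x$ give

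$$r^{\mathrm T}x\le s\le V_0-\|r\|^2/(4V_0).$$

So $r$ and $s$ are bounded, and hence so is $\{z^k\}$.

Suppose that $V(z^k)\downarrow V_\infty>0$. Then $\hat w$, $\hat\nu$ and $\nabla f_k(\hat w)$ are bounded along the sequence. The points $y$ are bounded, either because $X$ is bounded or by uniform strong convexity. It follows that $\xi$ and $\bar z^k$ are bounded too.

All search segments thus lie in a compact convex set $C\subseteq Z$. The function $V$ is uniformly continuous on $C$, and $\nabla V$ is uniformly continuous on $C\cap\{V\ge V_\infty/2\}$. By (5.2), there is a single $t\in(0,1]$ such that

$$V(z^{k+1})\le V(z^k+t(\bar z^k-z^k))\le(1-t/2)V(z^k)$$

for all $k$. This contradicts $V_\infty>0$.

Hence $\Gamma(x^k)\le V(z^k)\to0$, and every accumulation point of the bounded sequence $\{x^k\}$ lies in $\Omega$. □

## 6 Concluding remarks

Dividing Auchmuty's saddle function by a convex weight removes the need for strict monotonicity, for a bounded feasible set, and for any compatibility between the mapping and the regularizing function. As in LP, the subproblem separates when $X$ is a Cartesian product and $f$ and $h$ are separable.

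Several questions remain. When $\Omega$ is not a singleton, we prove convergence of the distance to $\Omega$, but not convergence of the iterates to one point. Our proofs use monotonicity through (4.3), and do not cover pseudo-monotone mappings. Theorem 5.1 needs a Jacobian-vector product and a bounded solution set, and it provides no rate. Finally, the effect of the weight $h$ on practical performance calls for a computational study.
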